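# A SHARP SARD THEOREM FOR QUASICONVEX PROGRAMS ON SEPARABLE BANACH SPACES, WITH APPLICATIONS TO OPTIMALITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $f$ be a quasiconvex function of class $C^s$ on a separable Banach space, and let $g_1,\dots,g_n$ be convex. We prove that if $2\le n\le 7$ and $s\ge (n+1)/2$, then for almost every $\lambda$ the Kuhn–Tucker condition holds at every minimizer of every convex combination of the $g_i$ under the constraint $f\le\lambda$. No compactness, Fredholm property or constraint qualification is assumed. Both upper and lower restrictions, $n\le7$ and $s\ge(n+1)/2$, are optimal in every infinite dimensional Banach space. For $n=8$ the conclusion fails with $f$ of class $C^\infty$ and linear $g_i$. For all $n\ge2$ and $s>1$ we bound the Hausdorff dimension of the exceptional levels, and of the exceptional weights at almost every level. These bounds are optimal in infinite dimension.

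*Key words and phrases:* Quasiconvex function, Normal cone, Level set, Monotone multifunction, Sard theorem, Lagrange multiplier, Hausdorff dimension.

2020 *Mathematics Subject Classification.* 90C26, 26B25, 58K05, 47H05.

## 1. INTRODUCTION

Optimality in a quasiconvex program is governed by the normal cones to the lower level sets of a function $f$. To use these cones, one has to recover them from derivatives of $f$. We refer to [2, 6, 7] for this question, and to [8] for recent work on the normal cone operator. Hassouni and Jaddar [12] studied, on Banach spaces, the regularity condition
$$N(S_f(f(x));x)=[\partial f(x)]^{\circ\circ},\tag{1.1}$$
and pointed out that only some quasiconvex functions satisfy it. For smooth $f$ it can fail only at a critical point, as it does for $t^3$ at $0$.

One may hope that such failures are confined to a null set of levels. For a $C^N$ function on $\mathbb R^N$ this is the Morse–Sard theorem [16, 17], on which the generic optimality conditions of [19] rest. See [3, 11] for refinements. In infinite dimension that theorem is false, even for cubic polynomials [13, 4], and its substitutes use a Fredholm property [18] or quantitative compactness [14]. Quasiconvexity does not restore it: Example 5.3 gives a quasiconvex polynomial with an interval of critical values.

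In this paper we show that a Sard theorem does hold for the critical points met by a finite dimensional family of programs. Let $X$ be separable and let $f$ be quasiconvex of class $C^s$. We minimize, subject to $f\le\lambda$, the convex combinations $\sum\mu_ig_i$ of $n\ge2$ convex functions. If $n\le7$ and $s\ge(n+1)/2$, then outside one null set of levels $\lambda$, all solutions for all weights $\mu$ have Lagrange multipliers. The dimension of $X$ plays no role. For $n\ge8$ and $X$ infinite dimensional, even $C^\infty$ smoothness is not enough.

More generally, for $s>1$ the exceptional levels have dimension at most $\max\{\frac{n+1}{2s},\frac{n-1}{6}\}$. At almost every level, the exceptional weights have codimension at least $\min\{2s-2,6\}$. Thus each derivative up to the fourth gains two codimensions, and in infinite dimension further derivatives gain nothing.

The main step concerns the normal cone multifunction, which in general is only quasimonotone (compare [12, Proposition 3.4]). We prove that, once normalized, it is locally monotone on the nonminimal critical points of a given finite order. We combine this with Minty's change of variables [15] and a density argument in the spirit of Bates [3]. The exponent $(n+1)/2$ is familiar from cap coverings of convex bodies [9]. Our examples use ideas of Whitney [20] and Kupka [13], and the device of Boldrin and Montrucchio [5] for encoding a dynamical system in a convex function.

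Section 2 contains the notation and a covering lemma. The monotonicity property is proved in Section 3, and the Sard theorem and optimality conditions in Section 4. Section 5 shows that the results are sharp.

## 2. PRELIMINARIES

Throughout, $X$ is a real Banach space with dual $X^*$, the set $\Omega\subset X$ is open and convex, and $s>1$. Write $s=s_0+\alpha$ with $s_0$ an integer and $0<\alpha\le1$. A function is *of class $C^s$* if it has $s_0$ Fréchet derivatives and the last one is locally $\alpha$-Hölder. For example, $C^4$ here means $C^{3,1}$. We denote Hausdorff measure by $\mathcal H^q$, so that an $\mathcal H^0$-null set is empty.

A function $f:\Omega\to\mathbb R$ is quasiconvex when all the sets $S_f(\lambda)=\{x\in\Omega:\ f(x)\le\lambda\}$ are convex. We put
$$\Gamma(x)=N(S_f(f(x));x)=\{\nu\in X^*:\ \langle\nu,x'-x\rangle\le0\ \text{ for all } x'\in S_f(f(x))\}.$$
For $f$ of class $C^s$, the right side of (1.1) is $\mathbb R_+\nabla f(x)$. The following facts are elementary:
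$$\nabla f(x)\in\Gamma(x),\qquad\text{and}\qquad \Gamma(x)=\mathbb R_+\nabla f(x)\ \text{ if }\nabla f(x)\ne0.\tag{2.1}$$

**Definition 2.1.** A point $x$ is *singular* if $f(x)>\inf_\Omega f$, $\nabla f(x)=0$ and $\Gamma(x)\neq\{0\}$. It has *order* $m\le s_0$ if $D^mf(x)$ is the first nonzero derivative of $f$ at $x$. It is *flat* if the first $s_0$ derivatives vanish.

At a flat point, Taylor's formula gives $f(x+h)-f(x)=O(\|h\|^s)$.

All our measure estimates will come from the next lemma.

**Lemma 2.2.** *Let $A\subset\mathbb R^l$ be bounded, and let $\lambda:A\to\mathbb R$ and $p:A\to\mathbb R^d$. Let $\kappa,\beta,c,K>0$ and $\sigma>1$. For $a\in A$ and $r>0$, let $Q(a,r)$ be the closed unit ball with center $a$ of a norm $\|\cdot\|_{a,r}$. Suppose that $Q(a,r)$ increases with $r$ and has volume $cr^\kappa$, and that for $r\le1$:*

**i)** *$\operatorname{diam}Q(a,r)\le Kr$;*

**ii)** *if $Q(a,r)$ meets $Q(a',r)$, then $Q(a',r)\subset Q(a,5r)$ and $|p(a)-p(a')|\le Kr$;*

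**iii)** *$|\lambda(a')-\lambda(a'')|\le Kr^\beta\|a'-a''\|_{a,r}^\sigma$ for $a',a''\in A\cap Q(a,r)$.*

*Then $\mathcal H^{\kappa/\beta}(\lambda(A))=0$, and $p(\lambda^{-1}(t))$ is $\mathcal H^{\max\{\kappa-\beta,0\}}$-null for almost every $t\in\mathbb R$.*

*Proof.* For small $r$, choose a maximal disjoint family of sets $Q(a_i,r/5)$. It has $O(r^{-\kappa})$ members. By ii), the sets $Q_i=Q(a_i,r)$ cover $A$. Comparing volumes shows that no point lies in more than $25^\kappa$ of them. Let $\omega_i=O(r^\beta)$ be the oscillation of $\lambda$ on $A\cap Q_i$. We claim that for each $q>0$,
$$r^{\kappa-\beta q}\sum_i\omega_i^q\to0\quad\text{as } r\to0.\tag{2.2}$$

Fix $0<\varepsilon<1$. Call $i$ bad if $(1-\varepsilon)b+\varepsilon Q_i$ misses $A$ for some $b\in Q_i$. In that case $Q_i\setminus\overline A$ has volume at least $c\varepsilon^lr^\kappa$. The volume of $\{b:\ 0<\operatorname{dist}(b,A)\le Kr\}$ tends to $0$. Hence there are $o(r^{-\kappa})$ bad indices.

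Suppose that $i$ is not bad. Then every point of $Q_i$ is within $2\varepsilon$ of $A\cap Q_i$ for the norm $\|\cdot\|_{a_i,r}$. By following a segment, we can join any two points of $A\cap Q_i$ by a chain in this set with $\lceil1/\varepsilon\rceil$ steps of norm at most $6\varepsilon$. So iii) gives $\omega_i=O(\varepsilon^{\sigma-1}r^\beta)$. The upper limit in (2.2) is therefore $O(\varepsilon^{(\sigma-1)q})$, which proves the claim.

Taking $q=\kappa/\beta$ gives the first assertion, and also the second when $\kappa\le\beta$. Let $\kappa>\beta$, and let $N_r(t)$ count the indices for which $t$ lies in the convex hull of $\lambda(A\cap Q_i)$. By (2.2) with $q=1$, we have $\int r^{\kappa-\beta}N_r(t)\,dt\to0$. Along a sequence $r\to0$, Fatou's lemma gives $\liminf r^{\kappa-\beta}N_r(t)=0$ for almost every $t$. Finally, $p(\lambda^{-1}(t))$ is covered by $N_r(t)$ balls of radius $Kr$. □

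## 3. CRITICAL POINTS OF QUASICONVEX FUNCTIONS AND MONOTONE MULTIFUNCTIONS

In this section $f$ is quasiconvex and of class $C^s$ on $\Omega$.

3.1. **Singular Points of Finite Order.** At such a point, the normal cone is determined by the first nonzero derivative. The structure of quasiconvex polynomials of odd degree behind this fact is known [1].

**Lemma 3.1.** *Let $x$ be a singular point of order $m$, and let $0\ne\nu\in\Gamma(x)$. Then $m$ is odd, so $m\ge3$, and $D^mf(x)=c\,\nu^{\otimes m}$ for some $c>0$.*

*Proof.* The function $P(h)=\lim_{\theta\downarrow0}\theta^{-m}(f(x+\theta h)-f(x))$ is a nonzero continuous homogeneous polynomial, and it is quasiconvex. It is nonnegative on the half space $\{\nu\ge0\}$. It is nonpositive on the nonempty open set $\{f<f(x)\}-x$.

If $m$ were even, $P$ would be nonnegative everywhere and would vanish on an open set, which is impossible. So $m$ is odd and $P=0$ on $\ker\nu$. For $t\ge0$, the closed convex set $\{P\le t\}$ contains $\ker\nu$, and is therefore invariant under translations by $\ker\nu$. Thus $P(h)$ depends only on $\langle\nu,h\rangle$. Homogeneity completes the proof. □

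3.2. **Monotonicity of the Normals.** Quasimonotonicity relates only the signs of $\langle\nu_0,x_1-x_0\rangle$ and $\langle\nu_1,x_1-x_0\rangle$ for $\nu_i\in\Gamma(x_i)$. At nearby singular points of the same order, we can compare their sizes.

**Proposition 3.2.** *Let $\bar x$ be a singular point of order $m$. There are $e\in X$ and an open neighborhood $V$ of $\bar x$ with the following properties. At each singular point $x\in V$ of order $m$, we have $\Gamma(x)=\mathbb R_+\hat\nu(x)$ with $\langle\hat\nu(x),e\rangle=1$. If $x_0,x_1$ are two such points, $f(x_0)\le f(x_1)$, and $B=\langle\hat\nu(x_1),x_1-x_0\rangle$, then $B\ge0$ and*
$$f(x_1)-f(x_0)\le2B^m,\qquad \langle\hat\nu(x_0),x_1-x_0\rangle\le B/4.\tag{3.1}$$

*Proof. Step 1: coordinates.* Assume that $\bar x=0$. Choose $e$ with $D^mf(0)[e,\dots,e]=m!$, and a closed hyperplane $Z$ complementary to $e$. Write $f(z,t)=f(z+te)$ for $z\in Z$. Since $m$ is odd, there is $t_1>0$ with $f(0,-t_1)<f(0,0)$.

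Take $t_0<t_1$ and a ball $W\subset Z$ about $0$ so small that, on $W\times[-t_0,t_0]$, the function $\partial_t^mf/m!$ is $\alpha$-Hölder with values in $[1/2,2]$, and $f(z,t)>f(z,-t_1)$. By quasiconvexity, $f(z,\cdot)$ is nondecreasing on $[-t_0,t_0]$. It is strictly increasing because $\partial_t^mf\neq0$.

After shrinking $W$, we obtain two kinds of graphs over $W$. For $c$ near $f(0)$, the equation $f(z,t)=c$ defines a function $t=\psi_c(z)$, which is concave. By the implicit function theorem, the equation $\partial_t^{m-1}f(z,t)=0$ defines a Lipschitz, continuously differentiable function $t=\gamma(z)$.

Let $x=(z,t)$ be a singular point of order $m$ near $0$, and let $0\ne\nu\in\Gamma(x)$. Then $t=\gamma(z)$. By Lemma 3.1, $\langle\nu,e\rangle>0$ and the gradient of $\partial_t^{m-1}f$ at $x$ is a nonzero multiple of $\nu$. Hence $\Gamma(x)$ is generated by
$$\hat\nu(x)=(-D\gamma(z),1).$$

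We take $V$ so small that all points and levels used below lie in the ranges just described. Constants in $O(\cdot)$ will not depend on $x_0,x_1$.

*Step 2: the first inequality.* Put $\lambda_i=f(x_i)$. We have $B\ge0$ by the definition of $\Gamma$. For small $u\neq0$, Taylor's formula gives
$$\tfrac12\le u^{-m}\big(f(x_i+ue)-\lambda_i\big)\le2.\tag{3.2}$$
For $u>B$ we have $\langle\hat\nu(x_1),x_0+ue-x_1\rangle>0$, and so $f(x_0+ue)>\lambda_1$. Thus
$$\lambda_1\le f(x_0+Be)\le\lambda_0+2B^m.\tag{3.3}$$
Together with (3.2), this also gives $f(x_1-2Be)\le\lambda_0$.

*Step 3: estimates between the two points.* Let $x_i=(z_i,\gamma(z_i))$ and $\ell=\|z_1-z_0\|$. We may assume that $\ell>0$. Restrict to $z=z_0+\theta(z_1-z_0)$ with $0\le\theta\le1$, and write $f(\theta,t)$, $\gamma(\theta)$ and $\psi_c(\theta)$. Set
$$T(\theta)=\gamma(0)+\theta\gamma'(0),\qquad h=\gamma(1)-T(1)=\langle\hat\nu(x_0),x_1-x_0\rangle=O(\ell).$$
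Suppose, contrary to (3.1), that $h>B/4$. Since $\hat\nu(x_0)\in\Gamma(x_0)$, we have $\psi_{\lambda_0}\le T$. By Step 2,
$$\psi_{\lambda_0}(1)\ge\gamma(1)-2B\ge T(1)-7h.$$

Fix $\theta\in(0,1]$ and let $c=f(x_0+16h\theta e)$. We claim that $\psi_c(\theta)\ge T(\theta)+h\theta$. If $\theta\le1/2$, concavity gives
$$\psi_c(\theta)-T(\theta)\ge16h\theta(1-\theta)-7h\theta\ge h\theta.$$
If $\theta\ge1/2$, then $c\ge\lambda_1$ by (3.3). The concave function $\psi_c-T$ is then at least $h$ at both $0$ and $1$. This proves the claim.

It follows that $0\le f(\theta,t)-\lambda_0\le2(16h\theta)^m$ for $T(\theta)\le t\le T(\theta)+h\theta$. Since $\partial_t^mf$ is bounded, the Taylor polynomial of degree $m-1$ of $f(\theta,\cdot)-\lambda_0$ at $T(\theta)$ is $O((h\theta)^m)$ on this interval. By equivalence of norms on polynomials of degree less than $m$, its $j$th coefficient is $O((h\theta)^{m-j})$.

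The case $j=m-1$ and the lower bound on $\partial_t^mf$ give $\gamma(\theta)-T(\theta)=O(h\theta)$. Applying Taylor's formula again, we get
$$\partial_t^j(f-\lambda_0)(\theta,\gamma(\theta))=O\big((h\theta)^{m-j}\big),\qquad0\le j\le m-2.\tag{3.4}$$
This also holds for $\theta=0$. The derivative of order $m-1$ vanishes at $(\theta,\gamma(\theta))$ by the definition of $\gamma$.

*Step 4: $\gamma$ is nearly concave at every scale.* For $0<\rho\le1$, put
$$\varepsilon=(\ell\rho)^{\alpha/3},\qquad H=h\rho/\varepsilon=O\big((\ell\rho)^{2/3}\big).$$
Let $0\le\theta\le\rho$ and $0\le u\le2H$. The point $(\theta,\gamma(\theta)+u)$ is within $O((\ell\rho)^{2/3})$ of $x_0$. So $\partial_t^mf/m!=\kappa+O(\varepsilon^2)$ there, where $\kappa=\partial_t^mf(x_0)/m!$. Since $h\theta\le\varepsilon H$, Taylor's formula and (3.4) give
$$f(\theta,\gamma(\theta)+u)=\lambda_0+\kappa u^m+O(\varepsilon^2H^m).$$
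For $c=\lambda_0+\kappa H^m$ and $\ell$ small, we deduce that
$$\psi_c(\theta)=\gamma(\theta)+H+O(\varepsilon^2H)=\gamma(\theta)+H+O(\varepsilon h\rho)\quad\text{on }[0,\rho].$$
Concavity of $\psi_c$ at the points $0,\rho/2,\rho$ now yields
$$\frac{\gamma(\rho)-\gamma(0)}{\rho}\le\frac{\gamma(\rho/2)-\gamma(0)}{\rho/2}+O\big(h(\ell\rho)^{\alpha/3}\big).$$
Summing over $\rho=1,\frac12,\frac14,\dots$, we obtain
$$h=\gamma(1)-\gamma(0)-\gamma'(0)\le O(h\,\ell^{\alpha/3}).$$
Since $h>0$, this is impossible when $V$ is small enough. □

## 4. OPTIMALITY CONDITIONS AT ALMOST EVERY LEVEL

4.1. **Programs with a Quasiconvex Constraint.** Let $C\subset\Omega$ be a nonempty convex set, and let $g_1,\dots,g_n:C\to\mathbb R$ be convex, with $n\ge2$. We do not assume that $C$ is closed or that the $g_i$ are continuous. For $\mu$ in the simplex $\Delta=\{\mu\in\mathbb R^n_+:\ \sum\mu_i=1\}$, put $g_\mu=\sum\mu_ig_i$ and consider the program
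$$(P_{\lambda,\mu})\qquad\text{minimize } g_\mu(x),\ \text{ subject to } x\in C,\ f(x)\le\lambda.$$
A feasible point $x$ satisfies the Kuhn–Tucker condition if, for some $\tau\ge0$ with $\tau(f(x)-\lambda)=0$,
$$\text{(KT)}\qquad g_\mu(x')-g_\mu(x)+\tau\langle\nabla f(x),x'-x\rangle\ge0\quad\text{for all }x'\in C.$$
By (2.1), this condition is always sufficient for optimality. The exceptional weights and levels are
$$\Sigma_\lambda=\{\mu\in\Delta:\ \text{some solution of }(P_{\lambda,\mu})\text{ fails (KT)}\},\qquad\Lambda=\{\lambda:\ \Sigma_\lambda\ne\emptyset\}.$$
Our main result is the following.

**Theorem 4.1.** *Let $X$ be separable, let $f$ be quasiconvex of class $C^s$ on $\Omega$ with $s>1$, and let $C,g_1,\dots,g_n$ be as above. Put*
$$q_*=\max\Big\{\frac{n+1}{2s},\frac{n-1}6\Big\},\qquad\delta_*=\max\{n+1-2s,\ n-7,\ 0\}.$$
*Then*

**i)** *$\mathcal H^{q_*}(\Lambda)=0$;*

**ii)** *$\mathcal H^{\delta_*}(\Sigma_\lambda)=0$ for almost every $\lambda$.*

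*In particular, if $n\le7$ and $s\ge(n+1)/2$, then for almost every $\lambda$, condition (KT) characterizes the solutions of $(P_{\lambda,\mu})$ for all $\mu\in\Delta$. If $s\le3$, separability is not needed.*

*Proof.* We may disregard the level $\inf_Cf$. Let $\lambda>\inf_Cf$, and let $x$ be a solution of $(P_{\lambda,\mu})$ that fails (KT). The set $C$ meets the interior of $S_f(\lambda)$. So the Moreau–Rockafellar sum rule gives $\nu\in N(S_f(\lambda);x)$ with
$$g_\mu(x')-g_\mu(x)+\langle\nu,x'-x\rangle\ge0\quad\text{for all }x'\in C.\tag{4.1}$$
Since (KT) fails, $\nu\ne0$. Hence $f(x)=\lambda$, and $\nabla f(x)=0$ by (2.1). Thus $x$ is singular.

We shall divide these triples $(x,\mu,\nu)$ into countably many classes, and prove i) and ii) for the pairs $(\lambda,\mu)$ arising from each class. Let $d=n-1$, and attach to a triple the quantities
$$p=(\mu_1,\dots,\mu_d),\qquad w=\big(g_n(x)-g_i(x)\big)_{i\le d},\qquad v=-g_n(x),\qquad y=w+p.$$
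We may assume that $w$ and $v$ are bounded in each class. Since $-g_\mu(x)=v+p\cdot w$, inequality (4.1) gives, for any two triples,
$$\langle\nu,x-x'\rangle\le v-v'+p\cdot(w-w').\tag{4.2}$$

*Points of finite order.* By separability, countably many neighborhoods $V$ from Proposition 3.2 cover the singular points of order $m$. Consider the triples for which $x$ has order $m$ and lies in a given $V$, and $c\le\langle\nu,e\rangle\le2c$, where $c$ is a given integer power of $2$.

Take two of them with $\lambda'\le\lambda$. By (3.1), and by (4.2) used in both orders,
$$(p-p')\cdot(w-w')\ge\langle\nu-\nu',x-x'\rangle\ge cB-2c\frac B4\ge\frac c2\Big(\frac{\lambda-\lambda'}2\Big)^{1/m}.$$
Therefore
$$|y-y'|^2\ge|p-p'|^2+c\,\big(|\lambda-\lambda'|/2\big)^{1/m}.$$
So $p$ and $\lambda$ are functions of $y$, which ranges over a bounded subset of $\mathbb R^{n-1}$. The function $p$ is Lipschitz. Since $m\ge3$, we have $|\lambda-\lambda'|=O(|y-y'|^6)$. Lemma 2.2 applies to Euclidean balls, with $\kappa=n-1$ and $\beta=\sigma=6$. It gives i) and ii) for this class.

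*Flat points.* Fix an integer $K\ge1$. Consider the triples such that $\|\nu\|\ge1/K$, and such that $x+h\in\Omega$ and $f(x+h)\le f(x)+K\|h\|^s$ whenever $\|h\|\le1/K$. Subdivide so that $\lambda$ ranges over an interval of length $K^{1-s}$.

If $\lambda'\le\lambda$, the ball with center $x'$ and radius $((\lambda-\lambda')/K)^{1/s}$ lies in $S_f(\lambda)$. Hence $\langle\nu,x-x'\rangle\ge c(\lambda-\lambda')^{1/s}$, with $c=K^{-1-1/s}$.

Attach to a triple the point $a=(y,t)\in\mathbb R^n$, where $t=v-|p|^2/2$, and the affine function
$$L_a(\tilde y,\tilde t)=t-\tilde t+p\cdot(y-\tilde y).$$
Then $L_a(a')=v-v'+p\cdot(w-w')+\frac12|p-p'|^2$. By (4.2),
$$L_a(a')\ge\tfrac12|p-p'|^2+c(\lambda-\lambda')^{1/s}\quad\text{when }\lambda'\le\lambda.\tag{4.3}$$
In particular, $a$ determines $p$ and $\lambda$. The sets
$$Q(a,r)=\{(\tilde y,\tilde t):\ |\tilde y-y|\le r,\ |L_a(\tilde y,\tilde t)|\le r^2\}$$
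have volume a constant multiple of $r^{n+1}$, and diameter $O(r)$ for $r\le1$.

We check hypothesis ii) of Lemma 2.2. For every $b=(\tilde y,\tilde t)$,
$$L_a(b)-L_{a'}(b)=L_a(a')+(p-p')\cdot(y'-\tilde y).\tag{4.4}$$
Suppose that $Q(a,r)$ meets $Q(a',r)$ and that $\lambda'\le\lambda$. Taking for $b$ a common point, we get
$$\tfrac12|p-p'|^2\le L_a(a')\le2r^2+r|p-p'|.$$
So $|p-p'|\le4r$ and $0\le L_a(a')\le6r^2$. By (4.4), $|L_a-L_{a'}|\le18r^2$ on both sets. Hence $Q(a',r)\subset Q(a,5r)$ and $Q(a,r)\subset Q(a',5r)$.

For hypothesis iii), let $a',a''\in Q(a,r)$ come from triples with $\lambda''\le\lambda'$. Put $\varepsilon=\|a'-a''\|_{a,r}$. Then
$$L_{a'}(a'')\le\varepsilon r^2+|p'-p|\,\varepsilon r\le5\varepsilon r^2,$$
and (4.3) gives $\lambda'-\lambda''=O(r^{2s}\varepsilon^s)$. So Lemma 2.2 applies with $\kappa=n+1$, $\beta=2s$ and $\sigma=s$. It gives i) and ii) for this class too.

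Finally, if $s\le3$, all singular points are flat by Lemma 3.1, and separability has not been used. □

The weakly efficient points of $(g_1,\dots,g_n)$ on $C\cap S_f(\lambda)$ are exactly the solutions of the programs $(P_{\lambda,\mu})$. So, for $X$ separable, $n\le7$ and $s\ge(n+1)/2$, the theorem describes the whole weakly efficient set by multipliers at almost every level. We do not know whether separability can be dropped when $s>3$.

4.2. **Normal Cones and Quasiconvex Minimization.** We return to the regularity condition (1.1).

**Corollary 4.2.** *Let $X$ be separable, and let $Y\subset X^*$ be a subspace of dimension $n$ with $2\le n\le7$. Let $f$ be quasiconvex of class $C^{(n+1)/2}$ on $\Omega$. Then, for almost every $\lambda$ and every $x$ with $f(x)=\lambda$,*
$$N(S_f(\lambda);x)\cap Y=\mathbb R_+\nabla f(x)\cap Y.$$

*Proof.* Fix a basis $\theta_1,\dots,\theta_n$ of $Y$. Apply Theorem 4.1 with $C=\Omega$ and $g_i=\pm\theta_i$, for all choices of signs. A nonzero $\nu\in\Gamma(x)\cap Y$ is a positive multiple of some $-g_\mu$, and then $x$ solves $(P_{\lambda,\mu})$. Since $\Omega$ is open, (KT) says that $-g_\mu=\tau\nabla f(x)$. The other inclusion follows from (2.1). □

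Now let $f$ be the objective. The classical sufficient condition of Arrow and Enthoven [2] turns out to be necessary outside a null set of values.

**Corollary 4.3.** *Under the hypotheses of Theorem 4.1, with $X$ separable, suppose that $n\le7$ and $s\ge(n+1)/2$. There is a null set $E\subset\mathbb R$ with the following property. Let $b\in\mathbb R^n$ be such that some point of $C$ satisfies $g_i<b_i$ for all $i$. Let $\bar x$ belong to $C_b=\{x\in C:\ g_i(x)\le b_i\text{ for all }i\}$, with $f(\bar x)\notin E$. Then the following are equivalent:*

**i)** *$\bar x$ minimizes $f$ on $C_b$;*

**ii)** *$\nabla f(\bar x)\ne0$, and $\langle\nabla f(\bar x),x-\bar x\rangle\ge0$ for all $x\in C_b$.*

*Proof.* Let $E$ consist of $\Lambda$, the number $\inf_Cf$ if it is finite, and the countably many $\lambda$ for which $f^{-1}(\lambda)$ has interior points. Put $\lambda=f(\bar x)$.

Assume ii). A point $x$ with $f(x)<\lambda$ is interior to $S_f(\lambda)$. So $\langle\nabla f(\bar x),x-\bar x\rangle<0$ by (2.1), and $x\notin C_b$.

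Assume i). Only $\nabla f(\bar x)\ne0$ needs proof. Choose $x_0\in C$ with $f(x_0)<\lambda$. Every interior point $x$ of $S_f(\lambda)$ has $f(x)<\lambda$. Otherwise, by quasiconvexity, $f$ would equal $\lambda$ on the open set of points $x+\varepsilon(x-x')$, with $\varepsilon>0$ small and $x'$ near $x_0$.

Consequently no point of $C\cap S_f(\lambda)$ satisfies $g_i<b_i$ for all $i$, since moving it slightly towards $x_0$ would contradict i). By separation in $\mathbb R^n$, there is $\mu\in\Delta$ with $g_\mu\ge\mu\cdot b$ on $C\cap S_f(\lambda)$. So $\bar x$ solves $(P_{\lambda,\mu})$, with value $\mu\cdot b$. If $\nabla f(\bar x)=0$, then (KT) gives $g_\mu\ge\mu\cdot b$ on all of $C$. This contradicts the hypothesis on $b$. □

## 5. SHARPNESS OF THE RESULTS

**Theorem 5.1.** *Let $X$ be any infinite dimensional Banach space, and let $C=\Omega=X$. Let $n\ge2$, $s>1$, $0<q\le1$ and $0\le\delta<n-1$. Suppose that*
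$$\text{(a)}\ \ \delta<n+1-2sq\qquad\text{or}\qquad\text{(b)}\ \ \delta<n-1-6q.$$
*Then there are $g_1,\dots,g_n\in X^*$, a quasiconvex function $f$, and a compact set $\Lambda_0$ with $\mathcal H^q(\Lambda_0)>0$, such that $\Sigma_\lambda$ is nonempty and has Hausdorff dimension at least $\delta$ for every $\lambda\in\Lambda_0$. The function $f$ is of class $C^s$ in case (a), and of class $C^\infty$ in case (b). If $q=1$, then $\Lambda_0$ is an interval.*

The choices $\delta=0$ and $q=1$ show, respectively, that the dimension bounds $\min\{q_*,1\}$ and $\delta_*$ cannot be lowered. Making both choices gives an interval of exceptional levels when $s<(n+1)/2$, and also when $n\ge8$, in the latter case with $f$ of class $C^\infty$.

The two constructions share the following data. Let $d=n-1$ and $I=[-1,1]^d$. For a large integer $L$, put $r=1/(4L)$ and tile $I$ by $L^d$ cubes $c_j+4rI$. Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $I$ and is supported in the interior of $2I$.

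An integer $M\ge2$ will be chosen in each case. Put $\eta=M^{-1/q}$, and let $\xi_1<\dots<\xi_M$ be the midpoints of the $M$ equal subintervals of $[-\frac12,\frac12]$. The set
$$\Lambda_0=\Big\{\sum_{k\ge1}\eta^{k-1}\xi_{i_k}:\ 1\le i_k\le M\Big\}$$
is self-similar, has similarity dimension $q$ and satisfies the open set condition. Hence $\mathcal H^q(\Lambda_0)>0$ (see [10]). For $q=1$ it equals $[-\frac12,\frac12]$.

Each index $i\le M$ will be attached to $J=\lceil r^{-\delta}\rceil$ of the cubes. Call a sequence $(i_k,j_k)$ *admissible* if $i_k$ is attached to the cube $j_k$ for every $k$. We shall construct $f$, a continuous linear surjection $(z,t):X\to\mathbb R^d\times\mathbb R$, and a constant $A_0>0$ with the following property.

$(*)$ *For each admissible sequence there is a critical point $x$ of $f$ with*
$$f(x)=\sum_k\eta^{k-1}\xi_{i_k},\qquad t+A_0\,\zeta\cdot z\in\Gamma(x),\qquad\text{where }\ \zeta=\sum_kr^{k-1}c_{j_k}\in I.$$

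This property implies the theorem. Take a simplex in $\mathbb R^d$ containing $A_0I$, with vertices $\pi_1,\dots,\pi_n$, and put $g_i=-t-\pi_i\cdot z$. Let $\mu$ be the barycentric coordinates of $A_0\zeta$. Then $x$ solves $(P_{f(x),\mu})$, and (KT) fails because $g_\mu\ne0=\nabla f(x)$. When $(i_k)$ is fixed, there are $J$ choices for each $j_k$. By the mass distribution principle [10], the resulting points $\zeta$ form a set of dimension at least $\log J/\log(1/r)\ge\delta$.

5.1. **Flat Critical Points.**

*Proof of Theorem 5.1 in case (a).* It suffices to construct $f$ on $\mathbb R^d\times\mathbb R$ and compose it with a continuous linear surjection.

Take $M=\lceil(2r^{-2s})^q\rceil$, so that $\eta\le r^{2s}/2$. Form $J$ disjoint groups of $N=\lfloor L^d/J\rfloor$ cubes. In each group, attach $i$ to the cube numbered $i$ modulo $N$. For large $L$ we have $N\ge3$, because $\delta<d$. By (a), each cube then carries at most $\lceil M/N\rceil\le L^2$ indices.

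For the indices $i$ attached to a cube $j$, the intervals $[\xi_i-\eta,\xi_i+\eta]\subset(-1,1)$ are disjoint. Choose disjoint intervals $[u_{ij}-r^2,u_{ij}+r^2]\subset(-1,1)$ in the same order. There is a smooth function $h_j:\mathbb R\to\mathbb R$ with $h_j'>0$ that maps the latter intervals affinely onto the former, and is the identity outside a compact subset of $(-1,1)$. Put
$$F_0(z,u)=u,\qquad F_1(z,u)=u+\sum_j\chi\Big(\frac{z-c_j}r\Big)\big(h_j(u)-u\big).$$
Then $\partial_uF_1>0$, and $F_1-F_0$ is supported in the interior of $Q=I\times[-1,1]$.

Let $S_{ij}(z,u)=(c_j+rz,\,u_{ij}+r^2u)$. The boxes $S_{ij}(Q)$ are disjoint and lie in the interior of $Q$. Moreover, $F_1\circ S_{ij}=\xi_i+\eta F_0$ on $Q$. Define
$$F_{k+1}=\xi_i+\eta\,F_k\circ S_{ij}^{-1}\ \text{ on each }S_{ij}(Q),\qquad F_{k+1}=F_1\ \text{ elsewhere}.$$
Each $F_k$ is smooth with $\partial_uF_k>0$, and its level sets are graphs $u=w(z)$ over $\mathbb R^d$. Locally these graphs are images of level graphs of $F_1$ under compositions of the maps $S_{ij}$. Such maps preserve second derivatives of graphs. So $\|D^2w\|\le2A$, with $A>0$ independent of $k$ and of the level. Hence
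$$f_k(z,t)=F_k(z,\,t+A|z|^2)$$
is quasiconvex, since its lower level sets have the form $\{t\le w(z)-A|z|^2\}$.

The difference $F_{k+1}-F_k$ is a sum of disjointly supported rescaled copies of $F_1-F_0$. Its derivatives of order $l$ are $O((\eta r^{-2l})^k)$. By interpolation, its $C^s$ norm is $O((\eta r^{-2s})^k)=O(2^{-k})$. So $f_k$ converges locally in $C^s$ to a quasiconvex function $f$.

Off the attractor of the maps $S_{ij}$, the sequence $F_k$ is locally eventually constant in $k$. The attractor meets each vertical line in a null set. Hence $f$ is strictly increasing in $t$.

An admissible sequence determines a point $(\zeta,u)$ of the attractor. At $x=(\zeta,u-A|\zeta|^2)$, the value of $f$ is the one required in $(*)$, and
$$\nabla f_k(x)=(\eta/r^2)^k\,\nu,\qquad\nu=(2A\zeta,1).$$
Thus $\nabla f(x)=0$. By (2.1), $f_k\ge f_k(x)$ on the open half space $\{\langle\nu,\cdot-x\rangle>0\}$, so $f\ge f(x)$ there. Strict monotonicity in $t$ makes this inequality strict. Therefore $\nu\in\Gamma(x)$, and $(*)$ holds with $A_0=2A$. □

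5.2. **Critical Points of Order Three.** Here we use the following criterion for quasiconvexity.

**Lemma 5.2.** *Let $a\ge0$, $\phi$ and $\Psi$ be smooth functions on $X$, with $\Psi$ convex, and let $t\in X^*$. Suppose that, for some constant $K>0$, the derivatives along every line satisfy*
$$|a'|\le Ka^{3/4}\sqrt{\Psi''},\quad|a''|\le Ka^{1/2}\Psi'',\quad|\phi'|\le Ka^{5/4}\sqrt{\Psi''},\quad|\phi''|\le Ka\Psi''.$$
*Put $A=28K^2+2K$ and $u=t+A\Psi$. Then $f=u^3+au+\phi$ is quasiconvex. If $a(x)=u(x)=0$, then $\nabla f(x)=0$ and $\nabla u(x)\in\Gamma(x)$.*

*Proof.* The hypotheses persist when $a$ is replaced by $a+\varepsilon$, and pointwise limits preserve quasiconvexity. So for the first assertion we may assume that $a>0$.

Given $c\in\mathbb R$, let $w(x)$ be the real root of $w^3+aw+\phi=c$, and put $D=3w^2+a$. Along a line,
$$Dw'=-(a'w+\phi'),\qquad Dw''=-(6ww'^2+2a'w'+a''w+\phi'').$$
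Since $|w|\le D^{1/2}$ and $a\le D$, we get $|w'|\le2KD^{1/4}\sqrt{\Psi''}$, and then $|w''|\le A\Psi''$. So $u-w$ is convex, and $S_f(c)=\{u-w\le0\}$ is convex.

Now let $a(x)=u(x)=0$. Along the line $x+\theta v$, the hypotheses give $a=o(\theta^2)$ and $\phi-\phi(x)=o(\theta^4)$. Hence
$$f(x+\theta v)-f(x)=\theta^3\langle\nabla u(x),v\rangle^3+o(\theta^3).$$
So $\nabla f(x)=0$. If $f(x+v)\le f(x)$, the left side is nonpositive for $0\le\theta\le1$, and therefore $\langle\nabla u(x),v\rangle\le0$. □

We also need coordinates on $X$. Take a normalized basic sequence, and extend its coefficient functionals to a bounded sequence in $X^*$. Call the first functional $t$. Group the others into blocks of $d$, and multiply the $k$th block by $k^2$. This gives linear maps $y_k:X\to\mathbb R^d$ with $\|y_k\|=O(k^2)$. Since $\sum k^{-2}<\infty$, every bounded sequence of values of $(t,y_1,y_2,\dots)$ is attained at some point of $X$.

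*Proof of Theorem 5.1 in case (b).* For $y,y'\in\mathbb R^d$ and a constant $\varrho\ge2$, define
$$T(y)=\sum_j\chi\Big(\frac{y-c_j}r\Big)\frac{y-c_j}r,\qquad R(y,y')=|T(y)|^2-2\chi(y'/\varrho)\,y'\cdot T(y).$$
We have $D^lT=O(r^{-l})$ for $l=0,1,2$, with constants independent of $L$. So the second derivative of $R$ in a direction $(v,v')$ is
$$O\big(\varrho r^{-2}|v|^2+r^{-1}|v||v'|+\varrho^{-1}|v'|^2\big).$$
We may therefore fix $\varrho$ and $K_0\ge1$, independently of $L$, so that this derivative is at least $-K_0r^{-2}|v|^2-|v'|^2$.

Put $b=r^2/(2K_0)$ and $M=\lceil b^{-3q}\rceil$, so that $\eta\le b^3$. By (b), we have $MJ\le L^d$ for large $L$. We can then attach the indices so that each cube carries at most one. Let
$$G(y)=1-\sum_j\chi\Big(\frac{y-c_j}r\Big),\qquad P(y)=\sum_{i\text{ attached to }j}\xi_i\,\chi\Big(\frac{y-c_j}{2r}\Big).$$
The function $P$ is locally constant wherever $G\ne1$. On $X$, define
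$$a=\sum_{k\ge1}b^{2k}G(y_k)^4,\qquad\phi=\sum_{k\ge1}\eta^{k-1}P(y_k),$$
$$\Psi=b|y_1|^2+\sum_{k\ge1}b^{k+1}\big(|y_{k+1}|^2+R(y_k,y_{k+1})\big).$$
The weights decay geometrically and $\|y_k\|=O(k^2)$. So these series and all their derivatives converge uniformly on bounded sets, and the three functions are of class $C^\infty$.

Along a line with direction $v$, put $\gamma_k=b^{k/2}|G(y_k)|$ and $\omega_k=b^{k/2}|y_k(v)|$. Then $a=\sum\gamma_k^4$, and
$$\Psi''\ge(2-1-K_0br^{-2})\sum\omega_k^2=\tfrac12\sum\omega_k^2.$$
With constants that may now depend on $L$, termwise differentiation gives
$$a'=O\Big(\sum\gamma_k^3\omega_k\Big),\quad a''=O\Big(\sum\gamma_k^2\omega_k^2\Big),\quad\phi'=O\Big(\sum\gamma_k^5\omega_k\Big),\quad\phi''=O\Big(\sum\gamma_k^4\omega_k^2\Big).\tag{5.1}$$
For $\phi$ we have used $\eta\le b^3$ and the fact that the derivatives of $P$ vanish unless $G=1$. Since $\gamma_k\le a^{1/4}$, the Cauchy–Schwarz inequality yields the hypotheses of Lemma 5.2. Let $A$, $u$ and $f$ be given by that lemma.

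For an admissible sequence, put $\zeta_k=\sum_{l\ge k}r^{l-k}c_{j_l}$. Then $\zeta_k\in c_{j_k}+rI$, and so
$$T(\zeta_k)=\zeta_{k+1},\qquad G(\zeta_k)=0,\qquad P(\zeta_k)=\xi_{i_k}.$$
Choose $x$ with $y_k(x)=\zeta_k$ for all $k$, and with $t(x)$ such that $u(x)=0$. Then $a(x)=0$ and $f(x)=\sum\eta^{k-1}\xi_{i_k}$.

Near $(\zeta_k,\zeta_{k+1})$ we have $|y'|^2+R(y,y')=|y'-T(y)|^2$. So every term of $\Psi$ except the first has zero gradient at $x$, and
$$\nabla u(x)=t+2Ab\,\zeta_1\cdot y_1.$$
Lemma 5.2 now gives $(*)$, with $z=y_1$ and $A_0=2Ab$. □

The same lemma shows that the set of all critical values need not be null, even for quasiconvex polynomials.

**Example 5.3.** *Every infinite dimensional Banach space carries a continuous quasiconvex polynomial of degree $12$ for which (1.1) fails at some point of each level in $[0,1]$.*

Use the coordinates above with $d=1$. Let $b=2^{-1/3}$ and $G(y)=y(1-y)$. Let $P$ be the polynomial with $P'$ proportional to $G^5$, $P(0)=0$ and $P(1)=1$. Put
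$$a=\sum_{k\ge1} b^{2k}G(y_k)^4,\qquad\phi=\sum_{k\ge1}2^{-k}P(y_k),\qquad\Psi=\sum_{k\ge1} b^k(y_k^2+y_k^4).$$
With $\gamma_k$ as before and $\omega_k=b^{k/2}(1+y_k^2)^{1/2}|y_k(v)|$, we again have (5.1), and $\Psi''\ge\sum\omega_k^2$. So Lemma 5.2 gives a quasiconvex polynomial $f=u^3+au+\phi$ of degree $12$.

Consider the points where $u=0$ and $y_k\in\{0,1\}$ for all $k$. They are critical points of $f$, and $\nabla u$ is a nonzero normal there. Their values $\sum2^{-k}y_k$ fill $[0,1]$.
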